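# The price of avoiding symmetry in branch-and-price

Claude

*Autonomous unpublished manuscript*

**Abstract** When a Dantzig–Wolfe reformulation has $R$ identical subproblems, one can number them and branch on their variables. One can instead avoid the resulting symmetry with Vanderbeck's generic scheme, which places lower bounds on nested classes of columns. We compare these options instance by instance. For binary subproblems, we study the smallest trees whose leaves are all fathomed by the LP bound, with a free choice among the disjunctions of each scheme. If the numbered formulation has a tree with $D$ leaves, the generic scheme has one with at most $D^{\log_2(R+1)}$ leaves. The order of this exponent is optimal: there are instances with $D\le R^3$ on which the generic scheme needs $R^{\Omega(\log R)}$ leaves, even if it also branches on aggregate variables. The superpolynomial loss disappears once upper bounds on nested classes are admitted. Then $D^{54}$ leaves suffice for every $R$, no solution belongs to two leaves, and a pricing round takes at most $\min\{R,1+\log_2 D\}$ calls to the root oracle with fixed variables. We also show that the generic scheme can be exponentially weaker than this two-sided scheme, and than Ryan–Foster branching.

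**Keywords** Integer programming · Branch-and-price · Symmetry · Tree size

**Mathematics Subject Classification** 90C10 · 90C57

## 1 Introduction

There are two standard ways to branch in a Dantzig–Wolfe reformulation with identical subproblems. Villeneuve et al. [14] branch on the variables of a compact formulation, in which each subproblem has an index. Pricing remains simple, but every solution is represented once for each distinct assignment of its columns to indices. Alternatively, one can aggregate the subproblems and bound the number of columns taken from a class, as Ryan and Foster [9] and Vanderbeck [12] do. This removes the symmetry, but may change the pricing problem.

The generic scheme of Vanderbeck [13] combines the advantages of both. Its classes are nested and receive lower bounds only, so that at most $R$ calls to the root oracle suffice for pricing. It is presented as a refinement of [14], and it is implemented in the solver GCG [10]. The comparison of tree sizes in [13] concerns worst-case bounds. It leaves open whether an instance that is easy with indices remains easy without them. There is reason for doubt: an indexed tree can examine different variables in different subproblems, whereas nested classes send all subproblems through one decision tree.

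We answer this question. The generic scheme can lose a superpolynomial factor, and the worst-case exponent relating the two tree sizes is $\Theta(\log R)$. Aggregation and nesting alone do not cause this loss. If the two-sided disjunctions of [12] are applied to nested classes, every indexed tree can be simulated with polynomial overhead, and the bound of $R$ oracle calls is kept.

Smallest trees have been used to compare branching with cutting [1] and to study general disjunctions [3]. Branch-and-price trees for random two-stage programs are bounded in [5]. We know of no earlier simulation or separation theorem between the schemes considered here. Our proofs borrow the preference for the smaller subtree from Prover–Delayer games [2,8], and the distinction between heavy and light children from [11]. Asking whether some member of a symmetric group takes a given value is the idea of orbital branching [7].

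Section 2 defines the trees, and Sect. 3 outlines the results. Sections 4 and 5 give the upper and lower bounds for the generic scheme. Section 6 contains the polynomial simulation, and Sect. 7 the exponential separations.

## 2 The master program and its trees

An instance consists of a nonempty set $X\subseteq\{0,1\}^n$ of columns, an integer $R\ge1$, and the master program
$$
\min\Big\{cy:\ Ay\ge b,\quad y=\sum_{x\in X}x\,\nu_x,\quad \sum_{x\in X}\nu_x=R,\quad \nu\in\mathbb N^X\Big\}.
$$
We write $y(x_i)$ for the aggregate value of variable $x_i$. Infeasible programs have value $+\infty$. A node is *fathomed* if its LP value, over all columns and under its branching constraints, is at least the integer optimum. A tree is *complete* if all its leaves are fathomed. Its *size* is its number of leaves. Logarithms are in base 2.

**Definition 1** The disaggregated master has $\nu=\sum_{r=1}^R\lambda^r$, where in the LP each $\lambda^r$ is a probability vector on $X$. An *indexed tree* branches on $x_i^r=0$ or $x_i^r=1$, restricting the support of $\lambda^r$ accordingly. The smallest size of a complete indexed tree is denoted by $D$.

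A *sequence* $S$ is an ordered set of literals on distinct variables. Its *class* consists of the points satisfying these literals, and $\nu(S)$ is their total weight. A family of sequences is *nested* if any two members that properly extend a common prefix continue with the same variable. The prefixes of such a family, with their siblings, form a binary decision tree, which we call its *trie*. Let $S^p$ be the prefix of $S$ of length $p$, and let $\bar S^p$ be $S^p$ with its last literal complemented.

**Definition 2** At a node of a *one-sided tree*, one chooses a sequence $S$ nested with those of the node, an index $p_0<|S|$, and integers $L^{p_0}\ge\dots\ge L^{|S|}\ge1$. The inequality $\nu(S^{p_0})\ge L^{p_0}$ must already be a constraint of the node, where the convexity constraint counts as the bound $R$ on the empty sequence. The children are defined by
$$
\nu(\bar S^p)\ge L^{p-1}-L^p+1\quad(p_0<p\le |S|),\qquad\text{and}\qquad \nu(S)\ge L^{|S|}.\tag{1}
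$$
The smallest size of a complete one-sided tree is $V$. We write $V^+$ if the disjunctions $y(x_i)\le\theta$ or $y(x_i)\ge\theta+1$, for $\theta\in\{0,\dots,R-1\}$, are also allowed.

This is the rule of [13, Definition 3 and Proposition 3], with $S$ and the bounds chosen freely instead of being read from an LP solution. The dominance test of [13, Observation 4] and the reordering of sequences during preprocessing are not part of the model.

**Definition 3** A *two-sided tree* branches on $\nu(S)\le L-1$ or $\nu(S)\ge L$, with $L$ integer, and the sequences on each path are nested. The smallest size of a complete two-sided tree is $N$.

None of the definitions requires a disjunction to cut off the current LP optimum. This freedom can matter [4]. It strengthens our lower bounds, and our upper bounds use it.

A *list* is a multiset of $R$ points of $\{0,1\}^n$, identified with its multiplicity vector. Its points need not lie in $X$, and it need not satisfy $Ay\ge b$.

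**Lemma 1** *Replace each branching (1) by successive tests of its inequalities for $p=p_0+1,\dots,|S|$. A positive answer leads to child $p$, and the last negative answer leads to the last child. Along every path:*

1. *the answers imply the original constraints, and the tested and constrained sequences together are nested;*
2. *when $\nu(B,\xi)\ge L$ is tested, where $\xi$ is the last literal, earlier answers imply $\nu(B)\ge L\ge1$, and every variable of $B$ has occurred in an earlier class test.*

*In particular, $N\le V$.*

*Proof* If $\nu(S^{p-1})\ge L^{p-1}$ and test $p$ fails, then $\nu(S^p)\ge L^p$. The threshold of this test lies between $1$ and $L^{p-1}$. Each failed test concerns the sibling of a prefix of the sequence eventually constrained, so it adds nothing to the trie. All claims follow by induction along the path. □

We say that a list *reaches* the leaf to which its answers lead. The next lemma restates the disaggregation used in [13, Proposition 9].

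**Lemma 2** *Suppose that some list satisfies the class constraints of a one-sided node. There are $R$ nodes of its trie, possibly repeated, called* homes, *with two properties. Every list satisfying the constraints can be matched to the homes so that each point satisfies its home. Every sum of $R$ probability vectors, one supported in each home, satisfies the constraints.*

*Proof* Process the trie from the leaves upward. Make $S$ a home just often enough for the number of homes at or below $S$ to reach its lower bound. By induction, this number is at most $\nu(S)$ for every list $\nu$ satisfying the constraints. Hence there are exactly $R$ homes, and they can be matched greedily in the same order. The second property holds by construction. □

## 3 Overview of the results

We prove that every instance satisfies
$$
N\le V\le D^{\log(R+1)}\qquad\text{and}\qquad N\le D^{54},
$$
and that some instances satisfy $V\ge V^+\ge D^{(\log R-8)/24}$, for arbitrarily large $R$.

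To see where the difference arises, suppose that an indexed tree examines several variables of one subproblem, and then shows that a further variable is zero in all the others. A nested tree that imitates the first part splits the columns into many classes. A two-sided tree can then require, in each class, that no column has the further variable equal to one. A one-sided tree can express this only through lower bounds that account for all the columns. It must therefore enumerate their distribution among the classes. Section 5 builds an instance on which this enumeration cannot be avoided. Section 6 shows how a two-sided tree can always limit what it learns about the distribution.

## 4 Simulating an indexed tree with lower bounds

**Proposition 1** *Every instance satisfies $V\le D^{\log(R+1)}$.*

*Proof* Let $\gamma=\log(R+1)$. We follow a complete indexed tree. At its node $\tau$, we maintain constraints $\nu(B)\ge m_B\ge1$ on disjoint classes, with $\sum_Bm_B=R$. All earlier constrained sequences are prefixes of these sequences $B$. Each $B$ is assigned $m_B$ indices and contains all literals imposed on them at $\tau$. Initially the empty sequence holds every index.

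Every LP solution then disaggregates into an LP solution at $\tau$, so our node is fathomed if $\tau$ is a leaf. We show by induction that $s^\gamma$ leaves suffice if the subtree of $\tau$ has size $s$.

Let $\tau$ branch on $x_i^r$, with subtree sizes $s_1\le s_2$. Let $r$ be assigned to $B$, and put $m=m_B$. If $B$ fixes $x_i$, move to the corresponding child. Otherwise apply (1) in the form
$$
\nu(B,\bar x_i)\ge m-j+1\quad\text{or}\quad\nu(B,x_i)\ge j
$$
for $j=1,\dots,m$, continuing each time in the second child. We obtain $m+1$ nodes, one for each division of $m$ between the two subclasses.

In two of these nodes the value of $x_i^r$ is forced. In the others, assign $r$ to the side with the smaller subtree, and distribute the remaining indices arbitrarily. The total size is at most $s_2^\gamma+Rs_1^\gamma\le(s_1+s_2)^\gamma$. The last inequality holds because $(1+z)^\gamma-z^\gamma$ is nondecreasing and equals $R$ at $z=1$. □

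## 5 A matching lower bound

**Proposition 2** *Let $t\ge1$ and $R=2^{4t+4}$. There is an infeasible instance with $O(R^2)$ binary subproblem variables, $O(R^2)$ constraints and polynomial-time pricing, for which*
$$
D\le R^3\qquad\text{and}\qquad V^+\ge2^{2t^2}\ge D^{(\log R-8)/24}.
$$

Put $k=5t+6$ and $q=2t^2$. A column has an *address* $z\in\{0,1\}^k$. For each $a\in\{0,1\}^k$ it also has a *block* of binary variables $p_a,p'_a,m_a$ and $u_{aj},v_{aj}$, $j=1,\dots,q$. Writing $e_a$ for $p_a-p'_a$, we define $X$ by
$$
e_a\ge0,\qquad \sum_ae_a=1,\qquad z=\sum_a a\,e_a,\qquad v_{aj}=u_{aj}\max\{e_a,m_a\}.
$$
Each equation of the last kind is expressed by four linear inequalities. Thus $e_a$ indicates that $z=a$. The block of any address other than $z$ may be all zeros or all ones. Pricing is polynomial, since the problem separates once $z$, and then each $m_a$, is fixed.

The objective is zero. With $\alpha_a=y(p_a)-y(p'_a)$ and $\omega_a=\sum_j\big(y(u_{aj})-y(v_{aj})\big)$, the master constraints are, for every $a$,
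$$
R\alpha_a+\omega_a+y(m_a)\le R+\tfrac12,\tag{2}
$$
$$
2\omega_a\ge\alpha_a.\tag{3}
$$

*Proof of Proposition 2* An indexed tree first fixes the address $a$ of subproblem 1. It then branches successively on $u^r_{aj}$ for all $r\ge2$ and all $j$. Every column contributes a nonnegative amount to the left side of (2). The amount is at least $R$ if its address is $a$, and at least $1$ if $u_{aj}=1$. So every branch $u^r_{aj}=1$ is infeasible. In the remaining branch $\omega_a=0$ and $\alpha_a\ge1$, contradicting (3). Hence $D\le2^kRq\le R^3$.

Now suppose that a complete one-sided tree with aggregate branching has fewer than $2^q$ leaves. Expand it into tests by Lemma 1. Let
$$
\Delta=\{0,1,\dots,4^t-1\}\cdot2^{t+1}.
$$
We assign distinct leaves to the $2^q$ vectors $\delta\in\Delta^t$, which gives a contradiction.

*Step 1: a walk determined by $\delta$.* We descend from the root, maintaining a set $F$ of *frozen* addresses with constants $c_a\in\{0,1\}$, a set $J$ of address variables, and a table $(n_\sigma)_{\sigma\in\{0,1\}^J}$. Initially $F=J=\emptyset$ and the only entry is $R$. A list *fits* these data if:

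- for $a\in F$, all variables of block $a$ equal $c_a$ in every point;
- exactly $n_\sigma$ points have pattern $\sigma$ on $J$;
- $y(z_i)=R/2$ for every $i$.

All fitting lists will follow the walk. Every variable of a class test already passed will belong to $J$ or to a frozen block. By Lemma 1, the data determine the answer to the next test except in two cases.

(a) The test concerns the aggregate value of a variable in an unfrozen block $a$, or a class whose last literal is in such a block. Freezing $a$ with $c_a=0$ or with $c_a=1$ gives opposite answers; for a class test this follows from Lemma 1(2). Choose the constant leading to the smaller subtree. Each such choice at least halves the size, so $|F|<q$ throughout.

(b) The test splits a class $B$ on an address variable $z_i\notin J$. Add $z_i$ to $J$, dividing each entry equally between its two extensions. If this is the $(h+1)$st address variable, with $h\ge1$, also choose an old pattern $\sigma$ consistent with $B$ and an old pattern $\sigma'$ inconsistent with $B$. Move $\delta_h$ units from $(\sigma,0)$ to $(\sigma,1)$, and $\delta_h$ units from $(\sigma',1)$ to $(\sigma',0)$. This preserves all earlier values and $y(z_i)=R/2$, and it gives
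$$
\nu(B,z_i)=\nu(B)/2+\delta_h.\tag{4}
$$

The pattern $\sigma$ exists because $\nu(B)>0$. For $\sigma'$, note that the trie nodes of positive value form a single path until the first address variable is met. As $z_i$ is new, nesting places $B$ below that first split. So $B$ contains an address literal, and $\sigma'$ exists.

All ties are broken by fixed rules. The walk stops after the test at which $|J|$ becomes $t+1$, or earlier at a leaf. By induction, each entry is a multiple of $2^{t+2-|J|}$ and differs from $R/2^{|J|}\ge2^{3t+3}$ by at most $2\max\Delta<2^{3t+2}$. All entries are therefore positive and even, and fitting lists exist. Call the leaves of the trie of the walk its *cells*.

*Step 2: a leaf associated with $\delta$.* For each $\sigma$, choose $n_\sigma/2$ pairs of addresses outside $F$ that extend $\sigma$ and are complementary outside $J$. This is possible, since there are $2^{k-|J|-1}\ge R$ such pairs before those meeting $F$ are removed, and $q\le R/2$. We obtain $R$ distinct *used* addresses.

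For $w\in\{0,1\}^q$, form a list with one column for each used address. Frozen blocks take their constants. The column with address $a$ has $p_a=1$ and $u_a=v_a=w$. All other block variables are zero. These lists lie in $X$ and fit the data.

Two distinct vectors $w,w'$ lead to the same leaf, which we call $\ell(\delta)$. Name them so that $w_j=0$ and $w'_j=1$ for some $j$. Let $\nu^\delta$ be the list built from $w$.

*Step 3: at most one home of $\ell(\delta)$ is a prefix of a cell.* Suppose otherwise. Let $g$ and $g'$ be columns of $\nu^\delta$ matched to two such homes, and let $a_0$ be the address of $g$. On half the weight of $g$, set $u_{aj}=1$ for every used $a\ne a_0$. On half the weight of $g'$, set $u_{a_0j}=1$. The new columns belong to $X$.

The two homes involve no variable of an unfrozen block, so the class constraints hold by Lemma 2. The only aggregate values that change are $y(u_{aj})$ for used $a$. They become $1/2$, which lies between their values for $w$ and $w'$. Hence the aggregate bounds hold too.

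A used address now has $\alpha_a=1$, $\omega_a=1/2$ and $y(m_a)=0$. Any other address has $\alpha_a=\omega_a=0$ and $y(m_a)\le R$. Thus (2) and (3) hold, although the leaf is fathomed. This proves the claim. In particular the walk does not end at a leaf, where every home would be a prefix of a cell. It therefore uses all of $\delta_1,\dots,\delta_t$.

*Step 4: the leaves are distinct.* Suppose that $\ell(\delta)=\ell(\delta')$ with $\delta\ne\delta'$. Both walks follow the path to this leaf and stop at the same test, so they have the same cells. By (4), applied at the first index where $\delta$ and $\delta'$ differ, their lists differ on a union of cells.

Cell values are even and sum to $R$. Hence some cell $C$ has $\nu^\delta(C)\ge\nu^{\delta'}(C)+2$. At most $\nu^{\delta'}(C)$ homes lie at or below $C$. Two columns of $\nu^\delta$ in $C$ must then be matched to prefixes of $C$, contradicting Step 3.

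Finally, $2t^2\ge3\log R\cdot(\log R-8)/24$, which gives the last inequality of the proposition. □

## 6 A polynomial simulation with two-sided bounds

**Proposition 3** *Every instance has a complete two-sided tree of size at most $D^{54}$. Each integer master solution belongs to exactly one leaf. At each node, pricing reduces to at most $\min\{R,1+\log D\}$ linear optimizations over $X$ with some variables fixed.*

Fix a complete indexed tree of size $D\ge2$; the case $D=1$ is trivial. Let $s(\tau)$ be the size of the subtree at $\tau$. Call a smaller child of $\tau$ *light* and the other *heavy*, and use the same words for their literals. Let $\varepsilon\le1/2$ be the fraction of the leaves of $\tau$ that lie below its light child.

A step from $\tau$ to a child $\tau'$ has *gain* $\log(s(\tau)/s(\tau'))$. A light step gains $\log(1/\varepsilon)\ge1$, and a heavy step gains at least $\varepsilon$. The gains on a path from the root to a leaf sum to $\log D$.

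We describe the two-sided tree as a strategy that questions an unknown list $\nu$ while descending the indexed tree. Questions whose answers are already implied are skipped. To *learn* an integer means to test successive thresholds. Unspecified choices follow fixed rules.

**The state.** The *cells* are the leaves of the current trie that are not known to be empty. Between steps, each is known to be nonempty. Some indices are *pinned* to cells. The *surplus* $f(B)\ge0$ of a cell is $\nu(B)$ minus the number of indices pinned to it. Each cell is known to be either *full*, with $f(B)=0$, or *open*, with $f(B)\ge1$.

The open cells are partitioned into *regions*. The total surplus of each region is known, and the region owns exactly that many unpinned indices. A region is *idle* or *busy*. A busy region has a *hot cell* $H$, a subset $Q$ of its indices called *active*, and powers of two $L\ge2$ and $\beta$ such that
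$$
f(H)\ge\beta\ge|Q|.\tag{5}
$$
The *range* of a pinned index is its cell. That of an active index is the hot cell, and that of any other index is its whole region. We maintain two further properties.

- **(P1)** Every cell in the range of $r$ contains the literals imposed on $r$ at the current indexed node.
- **(P2)** Every trie node *separates* at most one region, meaning that some but not all cells of the region lie at or below it.

Initially there is one cell, forming an idle region that owns all indices. Between steps, every idle region consists of one cell.

**A step.** Suppose the current indexed node branches on $x_i^r$. The gain of the step is credited to the region containing the range of $r$, if there is one.

1. If $r$ is owned by a busy region and $\varepsilon\ge1/L$, make it active.
2. Ask the cells in the range of $r$, in turn, whether they contain a point with the light literal. Stop at the first positive answer. After a negative answer, extend the cell by the heavy literal, unless it already contains it. If all answers are negative, move to the heavy child and end the step.
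3. Otherwise let $B$ be the cell found, and move to the light child. Pin $r$ to $B$. If $r$ was unpinned, this is possible because $B$ is open, and $r$ leaves its region.
4. Split $B$ into a light part $B_1$ and a heavy part $B_0$. If $B$ already fixes $x_i$, take $B_1=B$ and regard $B_0$ as empty. Let $m$ indices be pinned to $B$, and learn $j=\min\{\nu(B_1),m\}\ge1$. Pin $j$ of them, including $r$, to $B_1$, and the rest to $B_0$. Both surpluses are nonnegative.
5. Ask whether each part is full, and discard an empty part. The open parts replace $B$ in its region. If $B$ was hot, halve $\beta$ and ask whether $f(B_1)\ge\beta$. The new hot cell is $B_1$ if so, and $B_0$ otherwise.

In item 5, the two surpluses sum to at least the old $\beta$ minus one. Hence the new hot cell has surplus at least the new $\beta$.

**Stages.** A busy region $K$ works in stages. A stage begins with $|K|\le L$, $|Q|\le L^2$ and $\beta=L^4$. It ends after the step at which its credited gain reaches $\log L$.

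A stage thus contains at most $\log L$ light steps. It contains at most $L\log L$ activations, since a step with an activation gains at least $1/L$. Throughout the stage,
$$
|K|\le2L,\qquad |Q|\le2L^2\le L^3\le\beta.
$$
This proves (5) and shows that the hot cell stays open.

At the end of a stage, ask whether $f(H)\ge(2L)^4$. If so, begin a stage with parameter $2L$. If not, learn $f(H)$ and make $H$ an idle region on its own. It receives $Q$ and $f(H)-|Q|$ further indices of $K$. The remaining cells and indices, if any, form another idle region.

**Idle regions.** Before the next step, repeat the following while some idle region $K$ has at least two cells. Let $L$ be the power of two with $|K|\le L<2|K|$, and search $K$ for a cell with surplus at least $L^4$.

- *Start.* If one is found, make it hot and begin a stage with $Q=\emptyset$.
- *Cut.* Otherwise the surplus of $K$ is less than $16|K|^5$. Choose a trie node $S$ with between $|K|/3$ and $2|K|/3$ cells of $K$ at or below it; descending toward the child with more such cells finds one. Learn $\nu(S)$. By (P2), $S$ separates no other region, so this determines the surplus of those cells. Split $K$ at $S$ into two idle regions, and distribute its indices accordingly.

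Property (P1) is preserved: the range of $r$ receives the new literal, and otherwise ranges only shrink or are refined. Refining or removing a cell preserves (P2). When a region is split at $S$, including the case $S=H$, a node separating either part already separated that region. A node separating the part below $S$ is a proper descendant of $S$, so it does not separate the other part. Thus (P2) is preserved as well.

To count the outcomes of this strategy, we use a potential argument.

**Lemma 3** *A collection of disjoint sets initially contains only singletons, or is empty. It undergoes at most $\kappa$ insertions of an element, and any number of deletions and splits of a set into two. If $\mu_1,\mu_2,\dots$ are the sizes of the smaller parts in the splits, then $\sum_h\sqrt{\mu_h}\le2\kappa$.*

*Proof* The sum of $|P|-\sqrt{|P|}$ over all sets $P$ is nonnegative and initially zero. An insertion raises it by at most one, and a deletion does not raise it. A split into sizes $\mu\le\mu'$ lowers it by
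$$
\sqrt\mu+\sqrt{\mu'}-\sqrt{\mu+\mu'}\ \ge\ (2-\sqrt2)\sqrt\mu\ \ge\ \tfrac12\sqrt\mu.\qquad\square
$$

*Proof of Proposition 3* The questions on each path are nested, and each has two disjoint outcomes. Stop when a leaf $\tau$ of the indexed tree is reached.

*Completeness.* Consider any list consistent with the answers. Give each pinned index a point of its cell. In each region, give the active indices points of the hot cell, using (5), and give the remaining points to the other indices. By (P1), this assignment respects the fixings of $\tau$.

The points of the cube can be ordered so that all classes on the path are intervals. The class constraints and the convexity constraint therefore have a totally unimodular matrix. Hence every LP solution at our leaf is a convex combination of consistent lists supported on $X$. Averaging their assignments disaggregates it into an LP solution at $\tau$ of the same cost. So our leaf is fathomed.

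*Pricing.* Only light steps increase the number of cells, and each adds at most one. There are therefore at most $1+\log D$ cells. As they are nonempty, there are also at most $R$. This remains true during a split, since with $R$ cells each has value one and $B_0$ is known to be empty. Columns outside the cells are forced to zero. On each cell the dual values of the branching constraints contribute a constant, so one oracle call prices the cell.

*Size.* We encode a run by its final indexed leaf and a binary record of the following outcomes, in chronological order. The indexed leaf tells us which steps are heavy, and these steps need no record. A decoder can replay the strategy, and always knows what kind of entry comes next.

(a) *The cell found in a light step.* There is a choice only for an inactive index of a busy region, and then $\varepsilon<1/L$. It takes $\log(2L)$ bits, at most twice the gain of the step. The total is at most $2\log D$.

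(b) *The other answers in a light step.* Put $\mu=\min\{j,m-j\}$. One bit says which term is smaller, and the Elias code [6] gives $\mu+1$ in at most $1+2\log(\mu+1)$ bits. Item 5 takes three bits. The sum is at most $5+2.5\sqrt\mu$. Apply Lemma 3 to the sets of indices pinned to each cell, with $\kappa=\log D$. The total is at most $10\log D$.

(c) *The end of a stage.* This takes at most $5+4\log L\le9\log L$ bits. The stage has gained at least $\log L$, and no step is credited twice. The total is at most $9\log D$.

(d) *A cut.* Announcing it and recording one surplus takes at most $6+5\log|K|$ bits. This is at most $14\sqrt\mu$, where the integer $\mu\ge|K|/3$ is the size of the smaller part. Lemma 3, applied to the regions with $\kappa=\log D$, bounds the total by $28\log D$.

(e) *A start.* Announcing it and naming the hot cell takes $1+\log L$ bits. If the first stage finishes, this is at most twice its gain. Otherwise use $1+\log L\le|K|$. The descendants of the starting cells of such a region never enter another region, and each starting cell contains a final cell. These values $|K|$ therefore sum to at most $1+\log D\le2\log D$. All starts together take at most $4\log D$ bits.

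For a given indexed leaf, the records are prefix-free and have length at most $53\log D$. There are at most $D^{53}$ of them, so the tree has at most $D^{54}$ leaves. □

## 7 Two exponential separations

Against the other two schemes from which it derives, the generic scheme can lose an exponential factor. We first consider a single disjunction of the kind used in [12].

**Proposition 4** *For every $R$ there is an infeasible instance with $6R$ binary subproblem variables such that $N\le2$ and $V^+\ge\binom{2R}{R}$.*

*Proof* Let $X$ consist of the triples $(z,p,p')$ of vectors in $\{0,1\}^{2R}$ with $\sum_j(p_j-p'_j)=\prod_jz_j$. The master constraint is $\sum_j\big(y(p_j)-y(p'_j)\big)=1/2$. It says that $\nu(z_1,\dots,z_{2R})=1/2$, so $N\le2$.

Here let $e_i$ denote a unit vector. For each $d\in\{0,1\}^{2R}$ with $R$ ones, form the list of columns $(\mathbf1-e_i,d,d)$ with $d_i=1$. Suppose that the lists of $d\ne d'$ reach the same leaf of a complete one-sided tree. Choose $i,j$ with $d_i>d'_i$ and $d_j<d'_j$. The average of the two lists gives weight $1/2$ to each of
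$$
g=(\mathbf1-e_i,d,d),\qquad g'=(\mathbf1-e_j,d',d').
$$
Move these weights to
$$
h=(\mathbf1,d,d-e_i),\qquad h'=(\mathbf1-e_i-e_j,d',d').
$$
The master constraint now holds. Only the aggregate value $y(p'_i)$ changes, and its bounds admit both $0$ and $R$.

Every constrained class meets both lists. So it contains neither $\bar z_i$ nor $\bar z_j$, and its literals on $p,p'$ hold at all four columns. If it contains $g$ or $g'$, it therefore contains $h$. If it contains both, it also contains $h'$. No constrained class loses weight, and the leaf is LP feasible, a contradiction. □

For set partitioning, Ryan and Foster [9] branch on whether two items are together or apart. Observation 11 of [13] compares the dual bounds of the two schemes at corresponding nodes, in favour of the generic scheme. This advantage does not extend to tree size.

**Proposition 5** *For every $m\ge1$ there is an infeasible set partitioning instance with $R=2$ and $2m+1$ items, whose column set is given by a polynomial-time pricing oracle, that has a complete Ryan–Foster tree of size $m+1$ and satisfies $V^+\ge2^{m-1}$.*

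*Proof* Let $X=\{(1,a,a)\}\cup\{(0,a,a'):a\ne a'\}$, where $a,a'\in\{0,1\}^m$, and require $y=\mathbf1$. The $j$th coordinates of the two blocks form *pair $j$*. Pricing separates over the pairs once the first coordinate and, if necessary, one unequal pair have been chosen.

Branch on the pairs in turn. If a pair is apart, every column in use contains exactly one of its items, so the first item is uncovered. If all pairs are together, the first item is covered twice. This gives $m+1$ infeasible leaves.

Now consider the $2^m$ lists $\{(1,a,a),(0,\mathbf1-a,\mathbf1-a)\}$, all of which have $y=\mathbf1$. Suppose that three reach the same leaf of a complete one-sided tree. Two of them have their first points matched to the same home. If these two differ on pair $j$, neither home has a literal on that pair. Take one of the two lists. Set pair $j$ to $00$ and $11$ in its first point, and to $01$ and $10$ in its second, each with weight $1/2$. The four columns lie in $X$ and give $y=\mathbf1$. By Lemma 2 the leaf is LP feasible, a contradiction. □

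## Conclusion

For binary subproblems, removing the indices by nested lower bounds can increase the smallest tree superpolynomially, and the worst-case exponent is $\Theta(\log R)$. With two-sided bounds on the same classes, the increase is at most polynomial, uniformly in $R$. The smallest two-sided tree is never larger than the smallest one-sided tree, and it can be exponentially smaller. The restriction to lower bounds was introduced to limit the number of pricing problems, but the trees of Proposition 3 respect the same limit without it.

These results concern which trees exist. The simulations use the subtree sizes of a given indexed tree, and they do not supply a rule for selecting disjunctions from an LP solution. The separating instances are constructed for the purpose. We have not tried to optimize the exponent 54, and its best value remains open.
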